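# A duality for the Γ-limits of supremal functionals depending on u and Du

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Γ-limits, for uniform convergence, of supremal functionals $F_n(u)=\operatorname*{ess\,sup}_{x\in\Omega}f_n(x,u(x),Du(x))$, where $\Omega\subset\mathbb R^d$ is bounded, open and convex, $u$ is a real-valued Lipschitz function and $f_n\ge0$ is Borel. We represent them through a duality in which linear forms are replaced by oriented paths in $\overline\Omega\times\mathbb R$ and their limits. If $d\ne2$, the Γ-limits are exactly the functionals equal to their biconjugate. If $d=2$ this is false: the maximum of two Γ-limits need not be a Γ-limit. If $d=1$ and $\alpha|\xi|\le f_n(x,z,\xi)\le\beta|\xi|$ with $0<\alpha<\beta$, every Γ-limit is already generated by supremands $a_n(x,u)|u'|$, and it can be nonlocal.

## 1 Introduction

A supremal functional measures the worst pointwise value of a cost. Briani and Prinari [5] computed the weak\* $L^\infty$ Γ-limit of equicoercive functionals $\operatorname{ess\,sup}f_n(x,u(x))$ by means of Volle's level convex duality [17]. They observed that on an interval their result also covers $\operatorname{ess\,sup}f_n(x,u'(x))$. In both cases the limit is supremal. For instance, with weights bounded above and away from zero, $a_n(x)|u'|$ produces $a(x)|u'|$, where $1/a$ is the weak\* limit of $1/a_n$.

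What happens if the two cases are combined, as in $a_n(x,u)|u'|$? More generally, consider

$$F_n(u)=\operatorname*{ess\,sup}_{x\in\Omega}f_n(x,u(x),Du(x)),\tag{1.1}$$

where $\Omega\subset\mathbb R^d$ is bounded, open and convex, $u$ is real-valued and Lipschitz, and $f_n$ is Borel with values in $[0,+\infty]$. We ask whether some duality still computes the Γ-limit for uniform convergence, and whether its biconjugates are exactly the possible limits.

The closest earlier result is due to Garroni, Ponsiglione and Prinari [11]. They proved that the Γ-closure of the 1-homogeneous functionals $\operatorname{ess\,sup}f(x,Du)$ consists of the difference quotients of geodesic distances, which are convex but not always supremal. For such supremands without homogeneity, see [12] on relaxation and [4], [9] on homogenization. Barron and Liu [2] relaxed a single functional (1.1) on an interval when the supremand is continuous. Conditions under which localized functionals, or their limits, are supremal are given in [7] and [1]. We know of no description of the Γ-closure when the supremands may oscillate in $u$ as well.

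Our answer has three parts.

First, in every dimension the Γ-limit of (1.1) is given by a duality formula (Theorem 2.5). The dual objects are limits of oriented paths in $\overline\Omega\times\mathbb R$, which we call *barriers*. The conjugate of a functional is the least energy needed to cross a barrier from below. A functional equals its biconjugate if and only if it is lower semicontinuous and does not increase under those gluings of finitely many graphs which survive small vertical translations of the graphs (Theorem 2.4).

Second, if $d=1$ or $d\ge3$, every such functional is a Γ-limit of (1.1), and a lower bound $\alpha\|Du\|_\infty$ can be kept along the sequence (Theorem 3.1). If $d=2$, the Γ-limits are not closed under maximum, so they are not the biconjugates of this or of any other duality (Counterexample 1 and Remark 4.1).

Third, if $d=1$ and $\alpha|\xi|\le f_n\le\beta|\xi|$ with $0<\alpha<\beta$, continuous weights $\alpha\le a_n(x,u)\le\beta$ suffice to obtain all the limits (Theorem 3.2). Some of these limits are neither local, nor level convex, nor homogeneous (Example 1).

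Several ideas come from elsewhere. The duality is a continuous relative of the bottleneck duality of Edmonds and Fulkerson [10]. Continuous selections of finitely many functions, and max–min formulas for them, are standard in nonsmooth analysis [14]. Disjoint thin fibres were used in dimension three by Camar-Eddine and Seppecher [6] to find the closure of diffusion energies. For $d=1$ we use the lattice argument of Kakutani and Stone [15] and the variation diminishing property of the Gaussian kernel [13]. Theorem 3.2 is analogous to the density of Riemannian metrics among Finsler metrics [3].

Section 2 develops the duality, Section 3 characterizes the Γ-limits, and Section 4 contains the examples. We do not characterize the smaller class that arises for $d=2$, nor the closure under a prescribed upper bound when $d\ge2$.

## 2 Duality with barriers: regular functionals and Γ-limits

We first define the conjugate operators. We then describe their invariant functionals and their behaviour under Γ-convergence.

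**Notation.** Throughout, $\Omega\subset\mathbb R^d$ is nonempty, bounded, open and convex, $K=\overline\Omega$ and $Z=K\times\mathbb R$. We denote by $X$ the space of real Lipschitz functions on $K$ with the uniform norm $\|\cdot\|$, and we set $L(u)=\|Du\|_{L^\infty(\Omega)}$. The space $X$ is separable and $L$ is lower semicontinuous (l.s.c.) on it.

Functionals take values in $[0,+\infty]$, and for their values $\inf\emptyset=+\infty$ and $\sup\emptyset=0$. A functional is *supremal* if it has the form (1.1). All Γ-limits are taken in $X$; see [8] for their basic properties. Under a bound $F_n\ge\alpha L$ with $\alpha>0$, they coincide with the sequential weak\* Γ-limits in $W^{1,\infty}(\Omega)$.

**Definition 2.1** *Let $u_1,\dots,u_k\in X$.*

*(i) A* selection *of $u_1,\dots,u_k$ is a continuous function $w$ with $w(x)\in\{u_1(x),\dots,u_k(x)\}$ for every $x\in K$.*

*(ii) The selection $w$ is* stable *if there are $r>0$ and a continuous $W:K\times[-r,r]^k\to\mathbb R$ such that $W(\cdot,0)=w$ and each $W(\cdot,c)$ is a selection of $u_1+c_1,\dots,u_k+c_k$.*

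*(iii) A functional $F$ is* stably local *if $F(w)\le\max_iF(u_i)$ for every stable selection $w$ of every finite family $(u_i)$.*

For example, $u\vee v$ and $u\wedge v$ are stable selections of $u,v$. If $u\le v$, there are no other stable selections, even when the two graphs touch.

**Lemma 2.2** *Let $u_1,\dots,u_k\in X$.*

(a) *If $w_n$ are continuous and $\rho_n:=\max_x\min_i|w_n(x)-u_i(x)|\to0$, then a subsequence of $(w_n)$ converges uniformly to a selection of $u_1,\dots,u_k$.*

(b) *Every selection $w$ belongs to $X$, and $F(w)\le\max_iF(u_i)$ for every supremal $F$.*

**Proof.** Let $M=\max_iL(u_i)$. The image of a segment $[x,y]$ under $w_n$ is an interval covered by $k$ intervals of radius $M|x-y|+\rho_n$. Hence

$$|w_n(x)-w_n(y)|\le2k(M|x-y|+\rho_n).$$

Since $\rho_n\to0$ and each $w_n$ is uniformly continuous, the sequence is equicontinuous, and (a) follows from the Ascoli–Arzelà theorem. With $\rho_n=0$ the estimate shows that selections are Lipschitz. Finally, $Dw=Du_i$ a.e. on $\{w=u_i\}$, which gives (b). □

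A *path* is a continuous map $\sigma=(\gamma,h):[0,1]\to Z$. We record its orientation in the compact set

$$R_\sigma=\{(\sigma(s),\sigma(t)):0\le s\le t\le1\}\subset Z\times Z.$$

**Definition 2.3** *A* barrier *is a compact subset of $Z\times Z$ which is a Hausdorff limit of sets $R_\sigma$. The set $\mathcal R$ of barriers carries the Hausdorff distance. For $u\in X$ and $R\in\mathcal R$ put*

$$\langle u,R\rangle=\max\{(z-u(x))\wedge(u(y)-\zeta):((x,z),(y,\zeta))\in R\}.$$

*We say that $u$* crosses *$R$ if $\langle u,R\rangle>0$. The* conjugates *of $F:X\to[0,+\infty]$ and $\Psi:\mathcal R\to[0,+\infty]$ are*

$$F^\sharp(R)=\inf\{F(u):u\text{ crosses }R\},\qquad\Psi^\flat(u)=\sup\{\Psi(R):u\text{ crosses }R\}.$$

*We call $F$* regular *if $F=F^{\sharp\flat}$.*

We write $\langle u,\sigma\rangle$ for $\langle u,R_\sigma\rangle$. Thus $u$ crosses a path when its graph is strictly below the path at some time and strictly above it at a later time. The pairing is jointly continuous.

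Both conjugations preserve order, and $\Psi\le F^\sharp$ is equivalent to $\Psi^\flat\le F$. It follows that $F^{\sharp\flat}\le F$, that every $\Psi^\flat$ is regular, and that a supremum of regular functionals is regular.

The two results of this section correspond to Theorems 2.3 and 2.12 of [5].

**Theorem 2.4** *A functional is regular if and only if it is l.s.c. and stably local.*

**Theorem 2.5** *Let $F_n$ be stably local, for instance supremal, and put*

$$\Psi(R)=\sup\Big\{\limsup_{n\to\infty}F_n^\sharp(R_n):R_n\to R\text{ in }\mathcal R\Big\}.$$

*Then $\Gamma\text{-}\limsup_nF_n=\Psi^\flat$. In particular, every Γ-limit of supremal functionals is regular.*

The proofs require two lemmas. Call a continuous function $g$ on an interval *descending* if $g(s)\le0$ implies $g(t)\le0$ for all $t\ge s$. We say that a path $(\gamma,h)$ *holds* $u$ if $u\circ\gamma-h$ is descending. In that case $u$ does not cross the path.

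**Lemma 2.6**

(a) *If $\sigma=(\gamma,h)$, $\delta>0$ and $\langle u,\sigma\rangle<\delta$, there is $\tau\in\mathbb R$ such that*

$$u(\gamma(t))>h(t)-\delta\ \text{ for }t\le\tau,\qquad u(\gamma(t))<h(t)+\delta\ \text{ for }t\ge\tau.$$

(b) *A continuous selection of finitely many descending functions is descending. Hence a path which holds $u_1,\dots,u_k$ holds all their selections.*

**Proof.** (a) Let $g=u\circ\gamma-h$. Every point of the compact set $\{g\ge\delta\}$ strictly precedes every point of the compact set $\{g\le-\delta\}$. Choose $\tau$ strictly to the right of the first set and to the left of the second.

(b) Let $g$ be a selection of descending functions $g_i$, and suppose $g(s)\le0<g(t)$ with $s<t$. Let $r$ be the last zero of $g$ in $[s,t]$. For some $i$ we have $g=g_i$ along a sequence $r_n\downarrow r$ in $(r,t]$. Then $g_i(r)=0<g_i(r_n)$, a contradiction. □

The next lemma plays the role of the Hahn–Banach theorem.

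**Lemma 2.7** *Let $F$ be stably local, $w\in X$, $\eta>0$ and $\lambda\ge0$. Assume that $F(u)>\lambda$ whenever $\|u-w\|\le\eta$, and let $T=\{(x,z)\in Z:|z-w(x)|\le\eta\}$. Then there is a barrier $R\subset T\times T$ with $\langle w,R\rangle\ge\eta$ and $F^\sharp(R)\ge\lambda$.*

**Proof.** Let $E=\{F\le\lambda\}$. If $E=\emptyset$, take a vertical segment from the graph of $w+\eta$ to that of $w-\eta$.

Otherwise it suffices to prove the following claim. Given $u_1,\dots,u_k\in E$ and $\delta>0$, there is a path $\sigma$ in $T$, from the graph of $w+\eta$ to that of $w-\eta$, with $\langle u_i,\sigma\rangle\le3\delta$ for all $i$. Indeed, apply the claim to the first $k$ terms of a dense sequence in $E$, with $\delta=1/k$. By compactness of $T\times T$, a subsequence of the sets $R_\sigma$ converges to a barrier $R$. It satisfies $\langle w,R\rangle\ge\eta$ and $\langle u,R\rangle\le0$ for all $u\in E$.

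To prove the claim, cover $K$ by finitely many nonempty, convex, relatively open sets $B$, on each of which $w,u_1,\dots,u_k$ oscillate by at most $\delta$. Put

$$S(B)=\{i:u_i\le w+\eta\text{ on }B\}.$$

If $i\notin S(B)$, then $u_i>w+\eta-2\delta$ on $B$. So if some $S(B)$ is empty, a vertical segment over a point of $B$ proves the claim. Assume that none is empty.

For a nonempty set $S$ of indices write $u_S=\max_{i\in S}u_i$ and

$$\operatorname{cl}_BS=S\cup\{i:u_i\le u_S-\delta\text{ on }B\}.$$

For $x\in B$ and $c\in[-\delta/2,\delta/2]^k$ we have

$$\max_{i\in\operatorname{cl}_BS}(u_i(x)+c_i)=\max_{i\in S}(u_i(x)+c_i).\tag{2.1}$$

A *chain* is a sequence $B_0,\dots,B_m$, $m\ge0$, of members of the cover in which consecutive sets intersect. Its *labels* are $S_0=S(B_0)$ and $S_l=\operatorname{cl}_{B_l}S_{l-1}$. Let $\mathcal A(B)$ be the family of final labels of the chains ending at $B$, and define

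$$W_B(x,c)=\min_{S\in\mathcal A(B)}\ \max_{i\in S}\,(u_i(x)+c_i),\qquad x\in B,\quad c\in[-\delta/2,\delta/2]^k.$$

If $x\in B\cap B'$ and $S\in\mathcal A(B)$, then $\operatorname{cl}_{B'}S\in\mathcal A(B')$. By (2.1), $W_{B'}(x,c)\le W_B(x,c)$, and equality follows by symmetry. The functions $W_B$ therefore define one continuous function $W$, and $v=W(\cdot,0)$ is a stable selection. Hence $v\in E$.

Chains with $m=0$ show that $v\le w+\eta$. Since $\|v-w\|>\eta$, there is $y$ with $v(y)<w(y)-\eta$. Choose a chain with $y\in B_m$ and $u_{S_m}(y)=v(y)$, and choose points $x_0\in B_0$, $x_l\in B_{l-1}\cap B_l$ for $1\le l\le m$, and $x_{m+1}=y$.

The $l$-th piece of our path runs along the graph of $u_{S_l}$ over $[x_l,x_{l+1}]$. The piece $l=0$ begins, in addition, with the vertical descent from $(x_0,w(x_0)+\eta)$. The pieces fit together by (2.1). On the $l$-th piece, the oscillation bounds show that the height $h$ satisfies

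$$u_i\le h\ \text{ if }i\in S_l,\qquad u_i>h-3\delta\ \text{ if }i\notin S_l.$$

Since the labels increase, $\langle u_i,\sigma\rangle\le3\delta$ for every $i$. The path starts on the graph of $w+\eta$ and ends below that of $w-\eta$, so it has a subpath in $T$ joining these graphs. □

**Proof of Theorem 2.4.** Let $F$ be l.s.c. and stably local, and let $0\le\lambda<F(w)$. Lemma 2.7 applies for small $\eta$ and gives $F^{\sharp\flat}(w)\ge\lambda$. Thus $F$ is regular.

Conversely, a regular functional is l.s.c. because crossing is an open condition. For stable locality, let $w=W(\cdot,0)$ be a stable selection of $u_1,\dots,u_k$, and suppose that no $u_i$ crosses the barrier $R$. It is enough to show that $w$ does not cross $R$.

For $0<\delta\le r$, choose a path $\sigma=(\gamma,h)$ with $\langle u_i,\sigma\rangle<\delta$ for all $i$ and $\langle w,R\rangle\le\langle w,\sigma\rangle+\delta$. Let $g_i=u_i\circ\gamma-h$, and let $\tau_i$ be given by Lemma 2.6(a). The median $\tilde g_i(t)$ of the three numbers

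$$g_i(t)-\delta,\qquad\tau_i-t,\qquad g_i(t)+\delta$$

has the sign of $\tau_i-t$, so $\tilde g_i$ is descending. Moreover, $c_i=\tilde g_i-g_i$ is continuous and $|c_i|\le\delta$.

The function $W(\gamma(t),c(t))-h(t)$ is a continuous selection of the $\tilde g_i$, hence it is descending. Therefore

$$\langle w,R\rangle\le\delta+\max_{c\in[-\delta,\delta]^k}\|W(\cdot,c)-w\|.$$

The right-hand side tends to $0$ with $\delta$. □

**Proof of Theorem 2.5.** Write $F''=\Gamma\text{-}\limsup_nF_n$. Suppose that $u$ crosses $R$ and that $R_n\to R$. Take $u_n\to u$ with $\limsup_nF_n(u_n)=F''(u)$. Then $u_n$ crosses $R_n$ for large $n$, so $\limsup_nF_n^\sharp(R_n)\le F''(u)$. This proves $\Psi^\flat\le F''$.

If $0\le\lambda<F''(w)$, there is $\eta>0$ such that, for infinitely many $n$, $F_n>\lambda$ on the closed ball of radius $\eta$ about $w$. The barriers $R_n$ given by Lemma 2.7 lie in one compact set $T\times T$. A subsequence converges to a barrier $R$ with $\langle w,R\rangle\ge\eta$. Setting $R_n=R$ for the other indices, we get $\Psi(R)\ge\lambda$. Hence $\Psi^\flat\ge F''$. □

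## 3 Representation and approximation results

We now turn to the converse of the last assertion of Theorem 2.5. Fix $\alpha\ge0$ and consider the following assumption, which is void for $\alpha=0$.

**(Hα)** $f_n(x,z,\xi)\ge\alpha|\xi|$ for all $n,x,z,\xi$.

When $d=1$ we take $K=[0,1]$. In this case it will be enough to glue two functions at a time.

**(Hs)** $F(w)\le F(u)\vee F(v)$ in each of the following cases:

- $w=u\vee v$ or $w=u\wedge v$;
- $u(r)<v(r)$ at some point $r$, and $w=v$ on one side of $r$ while $w=u\vee v$ on the other.

These selections are stable, so stable locality implies **(Hs)**.

**Theorem 3.1** *Let $F:X\to[0,+\infty]$ satisfy $F\ge\alpha L$. Consider the conditions:*

(a) *$F$ is the Γ-limit of a sequence (1.1) satisfying* **(Hα)**;

(b) *there are Lipschitz functions $g_n:Z\to[0,+\infty)$ such that $F$ is the Γ-limit of*

$$G_n(u)=\alpha L(u)\vee\max_{x\in K}g_n(x,u(x));$$

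(c) *$F$ is regular, that is, l.s.c. and stably local.*

*In every dimension,* (a) ⇔ (b) ⇒ (c). *If $d\ne2$, the three conditions are equivalent. If $d=1$, they hold if and only if $F$ is l.s.c. and satisfies* **(Hs)**.

**Theorem 3.2** *Let $d=1$, $0<\alpha<\beta$ and $\alpha L\le F\le\beta L$. Then $F$ is l.s.c. and satisfies* **(Hs)** *if and only if there are continuous functions $a_n:Z\to[\alpha,\beta]$ such that $F$ is the Γ-limit of*

$$F_n(u)=\operatorname*{ess\,sup}_{x\in(0,1)}a_n(x,u(x))\,|u'(x)|.\tag{3.1}$$

*In particular, every Γ-limit of (1.1) with $d=1$ and $\alpha|\xi|\le f_n\le\beta|\xi|$ is a Γ-limit of functionals (3.1).*

We use Hahn's insertion theorem (see [16]): if $h^-\le h^+$ are real functions on a metric space, with $h^-$ upper and $h^+$ lower semicontinuous, then some continuous function lies between them.

For $p=(x,z)$ and $q=(y,\zeta)$ in $Z$, define the open set

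$$O(p,q)=\{u\in X:u(x)<z,\ u(y)>\zeta\}.$$

A path $(\gamma,h)$ is said to *$\varepsilon$-join* $p$ to $q$ if

$$|\gamma(0)-x|\le\varepsilon,\quad h(0)\ge z-\varepsilon,\quad|\gamma(1)-y|\le\varepsilon,\quad h(1)\le\zeta+\varepsilon.$$

A *test family* for $F$ is an at most countable family $(\lambda_j,p_j,q_j)$, with $\lambda_j>0$, such that for each rational $\lambda>0$ the sets $O(p_j,q_j)$ with $\lambda_j=\lambda$ cover $\{F>\lambda\}$.

Four lemmas precede the proofs. The first is a convergence criterion.

**Lemma 3.3** *Let $(u_i,\mu_i)$ be a dense sequence in the epigraph of $F$, and let $(\lambda_j,p_j,q_j)$ be a test family for $F$.*

(i) *If $\Gamma\text{-}\limsup_nF_n(u_i)\le\mu_i$ for all $i$, then $\Gamma\text{-}\limsup_nF_n\le F$.*

(ii) *Suppose that, whenever $j\le n$, some path $\frac1n$-joins $p_j$ to $q_j$ and holds every $v$ with $F_n(v)<\lambda_j$. Then $\Gamma\text{-}\liminf_nF_n\ge F$.*

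**Proof.** Part (i) follows from the lower semicontinuity of the Γ-limsup. For (ii), suppose that $w_n\to w$ and $\liminf_nF_n(w_n)<F(w)$. There is $j$ such that $w\in O(p_j,q_j)$ and $F_n(w_n)<\lambda_j$ for infinitely many $n$. For large such $n$, the function $w_n$ is strictly below the initial point and strictly above the final point of a path which holds it. This is impossible. □

The second lemma turns approximate inequalities into exact ones without increasing any Lipschitz constant.

**Lemma 3.4** *Given $u_1,\dots,u_k\in X$ and $\delta>0$, there are $\hat u_1,\dots,\hat u_k\in X$ with $L(\hat u_i)\le L(u_i)$ and $\|\hat u_i-u_i\|\le2^{k+1}\delta$ such that, for all $i,j,x$,*

$$u_j(x)\le u_i(x)+\delta\quad\Longrightarrow\quad\hat u_j(x)\le\hat u_i(x).$$

**Proof.** Assign to a step from $(i,x)$ to $(j,y)$ in $\{1,\dots,k\}\times K$ the cost

$$e=\max\{(L(u_i)\vee L(u_j))|x-y|,\ u_j(y)-u_i(x)-\delta\}.$$

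The *gain* of a finite sequence leading from $(i,x)$ to $(j,y)$ is $u_j(y)-u_i(x)$ minus the total cost of its steps. Gains add under concatenation, and a single step gains at most $\delta$.

We claim that a sequence using at most $l$ different indices gains at most $(2^{l+1}-2)\delta$. Among its indices choose $i$ with $L(u_i)$ least. Every step costs at least $L(u_i)$ times its length, so the portion between the first and last occurrences of $i$ has nonpositive gain. What remains consists of at most two single steps and two sequences which avoid $i$. The claim follows by induction on $l$.

Let $\hat u_j(y)$ be the infimum of $u_i(x)$ plus the total cost, over all starting points $(i,x)$ and all sequences ending at $(j,y)$, including the sequence with no steps. The claim gives $u_j-2^{k+1}\delta\le\hat u_j\le u_j$. Appending one step gives $\hat u_j(y)\le\hat u_i(x)+e$. Taking $i=j$ yields the Lipschitz bound, and taking $x=y$ yields the implication. □

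The last two lemmas concern $d=1$. We write $g^\theta$ for the convolution of $g$ with the Gaussian of variance $\theta>0$. Elements of $X$ are extended continuously to $\mathbb R$ by constants.

**Lemma 3.5** *Let $g:\mathbb R\to\mathbb R$ be measurable, of at most linear growth and not a.e. zero. If $g\ge0$ on $(-\infty,\tau)$ and $g\le0$ on $(\tau,+\infty)$, then $(g^\theta)'<0$ at every zero of $g^\theta$. In particular, $g^\theta$ is descending.*

**Proof.** We may take $\tau=0$. Then $e^{x^2/2\theta}g^\theta(x)$ is a positive constant times $\int e^{xy/\theta}e^{-y^2/2\theta}g(y)\,dy$. This has strictly negative derivative because $yg(y)\le0$. □

**Lemma 3.6** *Let $d=1$, let $F$ be l.s.c. and satisfy* **(Hs)**, *and let $E=\{F\le\lambda\}$.*

(a) *Every $w\notin E$ belongs to a set $O(p,q)$ disjoint from $E$.*

(b) *Let $O(p,q)\cap E=\emptyset$, where $p=(x,z)$, $q=(y,\zeta)$ and $x<y$. Let $U:K\to[-\infty,+\infty]$ be the pointwise supremum of $\{u\in E:u(x)<z\}$, equal to $-\infty$ if this set is empty. Then $U(y)\le\zeta$ and*

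$$v\in E,\quad x\le s\le t\le y,\quad v(s)<U(s)\quad\Longrightarrow\quad v(t)\le U(t).\tag{3.2}$$

**Proof.** If (a) fails, then for all $\eta>0$ and $x,y\in K$ there is $u_{xy}\in E$ with $u_{xy}(x)<w(x)+\eta$ and $u_{xy}(y)>w(y)-\eta$. For fixed $x$, a finite maximum over $y$ gives $u_x\in E$ with $u_x>w-\eta$ on $K$ and $u_x(x)<w(x)+\eta$. A finite minimum over $x$ then gives an element of $E$ within $\eta$ of $w$. Since $E$ is closed, $w\in E$, a contradiction.

In (b), the bound on $U(y)$ is immediate. If $v(s)<U(s)$, choose $u\in E$ with $u(x)<z$ and $u(s)>v(s)$. The function equal to $u$ on $[0,s]$ and to $u\vee v$ on $[s,1]$ belongs to $E$ and is less than $z$ at $x$. Hence $v(t)\le U(t)$. □

**Proof of Theorem 3.1.** If $F\equiv+\infty$, all the conditions hold, with $g_n=n$. Otherwise fix a dense sequence $(u_i,\mu_i)$ in the epigraph of $F$. The implication (b) ⇒ (a) is clear, and (a) ⇒ (c) follows from Theorem 2.5.

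*Step 1:* (a) ⇒ (b). Let $F_n$ be as in (a), and let $v_i^n\to u_i$ be recovery sequences. By Lemma 2.2(a), for each $n$ there is $\rho_n>0$ with the following property. If $\emptyset\ne I\subset\{1,\dots,n\}$ and a continuous $w$ satisfies $\min_{i\in I}|w-v_i^n|\le\rho_n$ on $K$, then $w$ is within $1/n$ of a selection of $(v_i^n)_{i\in I}$. Put

$$g_n(x,z)=n\wedge\min_{i\le n}\Big(F_n(v_i^n)+\frac n{\rho_n}|z-v_i^n(x)|\Big).$$

Then $G_n(v_i^n)\le F_n(v_i^n)$ for $i\le n$, and Lemma 3.3(i) gives the upper bound. If $G_n(w)\le\lambda<n$, the choice of $\rho_n$ and Lemma 2.2(b) give $\tilde w$ with $\|\tilde w-w\|\le1/n$ and $F_n(\tilde w)\le\lambda$. So the lower bound for $G_n$ follows from the one for $F_n$.

*Step 2: a reduction.* It remains to deduce (a) from (c) when $d\ge3$, and from lower semicontinuity and **(Hs)** when $d=1$. In both cases we shall find a test family and, for every $n$, functions $v_i\in X$ and paths $\sigma_j$, $i,j\le n$, such that

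$$\begin{gathered}\|v_i-u_i\|\le\tfrac1n,\qquad L(v_i)\le L(u_i)+\tfrac1n,\\ \sigma_j\ \ \tfrac1n\text{-joins }p_j\text{ to }q_j,\qquad\sigma_j\text{ holds }v_i\text{ whenever }\mu_i\le\lambda_j.\end{gathered}\tag{3.3}$$

This is sufficient. Indeed, set

$$f_n(x,z,\xi)=\alpha|\xi|\vee\inf\{\mu_i:i\le n,\ v_i(x)=z\}.$$

Then $F_n(v_i)\le\mu_i+\alpha/n$. If $F_n(v)<\lambda_j$, then $v(x)\in\{v_i(x):\mu_i\le\lambda_j\}$ for a.e. $x$, hence for all $x$ by continuity. By Lemma 2.6(b), $\sigma_j$ holds $v$. Lemma 3.3 now gives (a).

In the next two steps we write $I_j=\{i\le n:\mu_i\le\lambda_j\}$.

*Step 3: proof of (3.3) for $d\ge3$.* Since $F$ is regular and $X$ is separable, there are a test family and barriers $R_j$ with $(p_j,q_j)\in R_j$ and $F^\sharp(R_j)>\lambda_j$. Fix $n$, and choose $\delta>0$ so small that $\kappa=(2^{n+2}+1)\delta$ satisfies $\kappa+\delta<1/n$.

No $u_i$ with $i\in I_j$ crosses $R_j$. Approximating $R_j$ and passing to a subpath, we find a path $(\gamma_j,h_j)$ whose endpoints are at distance less than $\delta$ from $p_j$ and $q_j$, and whose pairing with each such $u_i$ is less than $\delta$.

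These conditions survive small uniform perturbations of $\gamma_j$. We may therefore take the $\gamma_j$ piecewise affine, with vertices in $\Omega$ in general position. Since $d\ge3$, they are then injective and have disjoint images.

Let $\tau_{ij}$, $i\in I_j$, be given by Lemma 2.6(a), and let $\hat u_i$ be given by Lemma 3.4 with $2\delta$ in place of $\delta$. Define, omitting maxima and minima over empty sets,

$$h_j^-(t)=(h_j(t)-\kappa)\vee\max\{\hat u_i(\gamma_j(t)):i\in I_j,\ \tau_{ij}\le t\},$$

$$h_j^+(t)=(h_j(t)+\kappa)\wedge\min\{\hat u_i(\gamma_j(t)):i\in I_j,\ \tau_{ij}\ge t\}.$$

If $\tau_{ij}\le t\le\tau_{lj}$, then $u_i<u_l+2\delta$ at $\gamma_j(t)$, so $\hat u_i\le\hat u_l$ there. Together with $\|\hat u_i-u_i\|\le\kappa-\delta$, this gives $h_j^-\le h_j^+$. The first function is upper and the second lower semicontinuous. Insert a continuous $\hat h_j$ between them. The path $\sigma_j=(\gamma_j,\hat h_j)$ then $\frac1n$-joins $p_j$ to $q_j$.

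Because the polygonal arcs are simple and disjoint, there are $\psi_i\in X$ with $\psi_i(\gamma_j(t))=\tau_{ij}-t$ whenever $i\in I_j$. Put $v_i=\hat u_i+\varepsilon\psi_i$ with $\varepsilon>0$. For $i\in I_j$, the function $v_i\circ\gamma_j-\hat h_j$ has the sign of $\tau_{ij}-t$. Thus (3.3) holds when $\varepsilon$ is small.

*Step 4: proof of (3.3) for $d=1$.* By Lemma 3.6(a) and separability, there is a test family for which each $O(p_j,q_j)$ is nonempty and disjoint from $\{F\le\lambda_j\}$. Fix $n$ and take $v_i=u_i^\theta$. The first line of (3.3) holds for small $\theta$. For each $j\le n$ we construct $\sigma_j$ for all small $\theta$. Write $p_j=(x,z)$ and $q_j=(y,\zeta)$.

If $x=y$, then $\zeta<z$ and no $u_i(x)$, $i\in I_j$, lies in $(\zeta,z)$. A slightly shortened vertical segment from $p_j$ to $q_j$ misses the graphs of the corresponding $v_i$ for small $\theta$, and so holds them.

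Otherwise we may assume $x<y$, by reflection. Let $U$ be as in Lemma 3.6(b), with $\lambda=\lambda_j$. For $i\in I_j$, (3.2) gives $\tau_i\in[x,y]$ such that

$$u_i\ge U\text{ on }(x,\tau_i),\qquad u_i\le U\text{ on }(\tau_i,y].$$

If $u_i(x)<z$, then $u_i\le U$ everywhere, and we choose $\tau_i=x$. Consequently

$$\tau_i>x\ \Rightarrow\ u_i(x)\ge z,\qquad\tau_i<y\ \Rightarrow\ u_i(y)\le\zeta.\tag{3.4}$$

Let $\ell$ be the affine function whose graph passes through $p_j$ and $q_j$. For $x<s<y$, let $H(s)$ be the point nearest to $\ell(s)$ in the nonempty closed interval

$$\{c\in\mathbb R:\ u_i(s)\le c\text{ if }\tau_i<s,\ \ c\le u_i(s)\text{ if }\tau_i>s\quad(i\in I_j)\}.$$

Set $H=-M$ on $(-\infty,x]$ and $H=M$ on $[y,+\infty)$, where $M>\max_{i\le n}\|u_i\|$. The function $H$ is bounded and piecewise continuous. By (3.4), $H(x+)\ge z$ and $H(y-)\le\zeta$.

Lemma 3.5 applies to $u_i-H$ for every $i\in I_j$, so $v_i-H^\theta$ is descending. Choose continuity points $x'<y'$ of $H$ in $(x,y)$, close enough to $x$ and $y$. For small $\theta$, the graph of $H^\theta$ over $[x',y']$ is the required path. □

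**Proof of Theorem 3.2.** Γ-limits of (3.1) are l.s.c. and satisfy **(Hs)** by Theorem 3.1. The last assertion follows from the first, since the bounds $\alpha L\le F_n\le\beta L$ pass to the Γ-limit.

Let now $F$ be l.s.c. and satisfy **(Hs)**. Take $(u_i,\mu_i)$ and the test family as in Step 4 above, and write $p_j=(x_j,z_j)$, $q_j=(y_j,\zeta_j)$.

*Step 1: barriers with controlled slope.* The set $E_j=\{F\le\lambda_j\}$ contains all $\lambda_j/\beta$-Lipschitz functions and consists of $\lambda_j/\alpha$-Lipschitz functions. Since it contains the constants, $z_j\le\zeta_j$. As $O(p_j,q_j)\ne\emptyset$, it follows that $x_j\ne y_j$. Let $e_j$ be the sign of $y_j-x_j$.

Suppose $e_j=1$. The function $U$ of Lemma 3.6(b) is $\lambda_j/\alpha$-Lipschitz, and $U(x_j)=z_j$. Testing (3.2) with affine functions of slope $\lambda_j/\beta$ gives $U'\ge\lambda_j/\beta$ a.e. on $[x_j,y_j]$. Extend $U|_{[x_j,y_j]}$ to a function $H_j$ on $\mathbb R$, using the slope $\lambda_j/\alpha$.

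For $u\in E_j$, the difference $u-H_j$ is nonincreasing on both exterior half-lines. By (3.2), it is therefore never negative at one point and positive at a later one, and Lemma 3.5 applies to it. If $e_j=-1$, we make the reflected construction.

Fix $n$, and consider only $i,j\le n$. For small $\theta$, the real analytic functions $v_i=u_i^\theta$ and $h_j=H_j^\theta$ are at distance less than $1/n$ from $u_i$ and $H_j$ on $K$. They satisfy $\alpha|v_i'|\le\mu_i$ and $\lambda_j/\beta\le e_jh_j'\le\lambda_j/\alpha$, and

$$e_j(v_i-h_j)'<0\ \text{ at every zero of }v_i-h_j\text{ in }K,\quad\text{if }\mu_i\le\lambda_j.\tag{3.5}$$

These properties survive the addition of small constants. We first translate the $h_j$ so that they are distinct; their graphs over $K$ then meet at finitely many points. We next translate the $v_i$ so that their graphs avoid those points. No $v_i$ equals an $h_j$, because only the former is bounded on $\mathbb R$. So each $v_i$ has finitely many contacts over $K$ with the graphs of the $h_j$, and each contact involves a single $j$.

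*Step 2: modification at the contacts.* Let $v_i(x_0)=h_j(x_0)$. Put $\ell=h_j$ if $\mu_i>\lambda_j$, and $\ell\equiv v_i(x_0)$ otherwise. In both cases $\alpha|\ell'|\le\mu_i$ and $|v_i-\ell|\le C|x-x_0|$.

Near $x_0$, replace $v_i$ by $\ell+\psi\,(v_i-\ell)$, where $\psi$ is a smooth logarithmic cut-off. That is, $0\le\psi\le1$, $\psi=0$ near $x_0$, $\psi=1$ outside an arbitrarily small neighbourhood of $x_0$, and $\sup|x-x_0||\psi'(x)|$ is arbitrarily small.

Doing this at all contacts gives smooth functions $\tilde v_i$ with

$$\|\tilde v_i-u_i\|\le2/n,\qquad\alpha|\tilde v_i'|\le\mu_i+1/n.$$

If the neighbourhoods are small, no contact with another graph is created. When $\mu_i>\lambda_j$, contacts with $h_j$ occur only where $\psi=0$, and there $\tilde v_i'=h_j'$. When $\mu_i\le\lambda_j$, (3.5) shows that $v_i$ and $\ell$ lie strictly on the same side of $h_j$ at each $x\ne x_0$ near $x_0$. The only contact is then $x_0$, where $\tilde v_i'=0$. In both cases

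$$\tilde v_i(x)=h_j(x)\quad\Longrightarrow\quad\frac{\lambda_j}{|h_j'(x)|}\,|\tilde v_i'(x)|\le\mu_i.\tag{3.6}$$

*Step 3: the weight.* Omitting empty maxima and minima, and reading a division by zero as $+\infty$, set

$$a^-(x,z)=\alpha\vee\max\Big\{\frac{\lambda_j}{|h_j'(x)|}:h_j(x)=z\Big\},\qquad a^+(x,z)=\beta\wedge\min\Big\{\frac{\mu_i+1/n}{|\tilde v_i'(x)|}:\tilde v_i(x)=z\Big\}.$$

The slope bounds and (3.6) give $a^-\le a^+$. These functions are upper and lower semicontinuous respectively, so we can insert a continuous $a_n$ between them. The functional (3.1) satisfies $F_n(\tilde v_i)\le\mu_i+1/n$.

Suppose $F_n(v)<\lambda_j$. By continuity of $a_n$, we have $|v'|<|h_j'|$ a.e. near each zero of $v-h_j$. Hence the graph of $h_j$, run from $x_j$ to $y_j$, holds $v$. This path $\frac1n$-joins $p_j$ to $q_j$, and Lemma 3.3 concludes the proof. □

## 4 Examples and Counterexamples

We begin with two applications in dimension one.

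**Example 1.** On $K=[0,1]$ let

$$F(u)=\begin{cases}L(u)\vee2&\text{if }u(s)<s\text{ and }u(t)>t\text{ for some }s<t,\\ L(u)&\text{otherwise.}\end{cases}$$

This is the maximum of $L$ and of a functional $\Psi^\flat$, where $\Psi$ vanishes except at one barrier. Hence $F$ is regular. In the first case $L(u)>1$, so $L\le F\le2L$. By Theorem 3.2, $F$ is a Γ-limit of functionals (3.1) with $1\le a_n\le2$.

Consider

$$u(x)=x-\tfrac12(\tfrac13-x)^+,\qquad v(x)=x+\tfrac12(x-\tfrac23)^+,\qquad w(x)=u(x)+v(x)-x.$$

Then $w=u$ on $[0,\frac23]$ and $w=v$ on $[\frac13,1]$, but

$$F(u)=F(v)=\tfrac32,\qquad F(w)=2.$$

So $F$ is not supremal with respect to any measure. It is not even a supremum over $x$ of quantities depending only on $x$ and on the germ of the function at $x$. Also $F(\frac{u+v}2)=2$ and $F(2w)=3$, so $F$ is neither level convex nor 1-homogeneous.

**Example 2.** The functional $F(u)=L(u)\vee3|u(1)-u(0)|$ is l.s.c. and convex, lies between $L$ and $3L$, and has sublevel sets closed under $\vee$ and $\wedge$. Nevertheless it is not a Γ-limit of (1.1). Take $u\equiv\frac25$ and $v(x)=x\wedge(1-x)$, and let $w=v$ on $[0,\frac12]$ and $w=u\vee v$ on $[\frac12,1]$. Then $F(w)=\frac65>1=F(u)\vee F(v)$, which violates **(Hs)**.

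We now show that the restriction $d\ne2$ in Theorem 3.1 is necessary, for every $\Omega$ and every $\alpha\ge0$.

**Counterexample 1.** Let $d=2$ and, after a translation, $0\in\Omega$. For $i=1,2$, let $C_i$ be the chord cut by $K$ on the $i$-th coordinate axis, with endpoints $P_i$ on the negative side and $Q_i$ on the positive side. Define

$$F^i(w)=\begin{cases}+\infty&\text{if }w\text{ takes both positive and negative values on }C_i,\\ \alpha L(w)&\text{otherwise.}\end{cases}$$

Each $F^i$ satisfies condition (b) of Theorem 3.1, with

$$g_n(x,z)=n\big(1-n\operatorname{dist}((x,z),C_i\times\{0\})\big)^+.$$

Indeed, if $w$ changes sign on $C_i$, every nearby function vanishes somewhere on $C_i$. Otherwise one of the sequences $w\pm n^{-1/2}$ is a recovery sequence.

We claim that the regular functional $F=F^1\vee F^2$ is not the Γ-limit of any sequence of supremal functionals $F_n$. Suppose that it is. The functions

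$$u(x)=x_2^2-x_1^2,\qquad v=-u$$

have finite energy. Let $u_n$ and $v_n$ be recovery sequences. For large $n$,

$$P_1,Q_1\in A_n=\{u_n<v_n\},\qquad P_2,Q_2\in B_n=\{v_n<u_n\}.$$

These sets are disjoint and relatively open in $K$, so their components are path connected. The two pairs of points alternate on $\partial K$. By the Jordan curve theorem, any curve in $K$ from $P_1$ to $Q_1$ meets any curve in $K$ from $P_2$ to $Q_2$. Hence at least one pair lies in two different components of its set.

By symmetry, and passing to a subsequence, assume that this is the first pair. Define $w_n=v_n$ on the component of $A_n$ containing $Q_1$, and $w_n=u_n$ elsewhere. This is a selection of $u_n,v_n$, so $F_n(w_n)\le F_n(u_n)\vee F_n(v_n)$.

By Lemma 2.2(a), a subsequence converges uniformly to some $w\in X$, and $F(w)<+\infty$. But

$$w(P_1)=u(P_1)<0<v(Q_1)=w(Q_1),$$

so $F^1(w)=+\infty$, a contradiction.

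**Counterexample 2.** The planar obstruction also occurs with linear growth. Keep the notation above and let $\ell(x)=x_1+x_2$. Let $\sigma_i$ be the graph of $\ell$ over $C_i$, run from $P_i$ to $Q_i$. Put $F(w)=L(w)\vee2$ if $w$ crosses $\sigma_1$ or $\sigma_2$, and $F(w)=L(w)$ otherwise.

As in Example 1, $F$ is regular and $L\le F\le2L$. For small $\varepsilon>0$, both functions $\ell\pm\varepsilon(x_2^2-x_1^2)$ have energy less than $2$. If $F$ were a Γ-limit of supremal functionals, the argument of Counterexample 1 would produce a function $w$ with $F(w)<2$ which crosses $\sigma_1$ or $\sigma_2$. This is impossible.

**Remark 4.1** A different choice of duality cannot repair the planar case. If $F\mapsto F^{**}$ is any order preserving operator with $F^{**}\le F$, the maximum of two of its fixed points is again a fixed point. By Counterexample 1, when $d=2$ the Γ-limits of (1.1) are not the fixed points of any such operator.
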